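# Graph-by-Graph Sample Complexity Bounds for Selecting the Lowest-Variance Adjustment Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Malek and Chiappa treat the choice among $K$ causal identification formulas as a bandit problem, with a worst-case sample complexity bound of order $K\epsilon^{-2}$ up to logarithms. We determine how far knowledge of the causal graph can improve this bound when the formulas are all valid adjustment sets of a DAG with hidden variables, ranked by asymptotic variance at equal costs. We assume a binary treatment, a bounded outcome, overlap, covariates of unrestricted dimension, propensity scores learnable at rate $n^{-1/2}$, and outcome regressions learnable at rate $n^{-\gamma}$.

For $\gamma\le1/4$, every graph without a uniformly optimal set has minimax $(\epsilon,\delta)$-PAC sample complexity $\Theta(\kappa\,\epsilon^{-1/(2\gamma)}\log(1/\delta))$, for $\epsilon\le1/144$ and $\delta\le\min\{1/16,1/K\}$. Here $\kappa$ counts the *maximal blankets* of the outcome, and the constants do not depend on the graph. For $1/4<\gamma\le1/2$, neither $\kappa$ nor the latent projection of the graph determines the sample complexity.

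## 1 Introduction

An observational study of the effect of a treatment $X$ on an outcome $Y$ can often adjust for many different sets of covariates. All valid sets identify the same effect, but their estimators have different variances. Malek and Chiappa [10] proposed to learn the best choice sequentially: each formula is an arm, and pulling it reveals its covariates on a new unit. Their algorithms sample all $K$ arms, and their bounds contain one term for each suboptimal arm.

These arms are marginals of one distribution, which factorizes according to a causal graph. Some arms can therefore never win, and data from one arm can evaluate others. In this work we ask how many samples an investigator needs if she exploits the graph fully.

Earlier work addresses whether the graph makes sampling unnecessary. Henckel et al. [4] and Rotnitzky and Smucler [12] showed that a uniformly optimal adjustment set exists when all variables are observed, and may not exist otherwise. Smucler et al. [16] gave sufficient conditions with hidden variables. Runge [13] characterized existence for an information criterion, and a recent preprint [17] does so for the nonparametric variance. The classical bandit lower bounds [7, 11] concern arms whose distributions vary freely, which a given graph need not permit. Lee and Bareinboim [9] use a graph to discard arms that are interventions. To our knowledge, no previous result gives the sample complexity of adjustment set selection in an arbitrary given graph.

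We make three contributions. All concern adjustment formulas with equal costs, under the boundedness, overlap and learning-rate assumptions of Section 2.

First, in Section 3 we introduce a graph parameter $\kappa$ and prove a lower bound proportional to it in every graph without a uniformly optimal set. Second, in Section 4 we match this bound up to constants, for small $\epsilon$ and $\delta$, when outcome regressions are learned at rate $n^{-1/4}$ or slower. Both bounds extend to arbitrary menus of priced covariate measurements. Third, in Section 5 we show that the gain over $K$ can be exponential, that measuring only valid sets can itself be exponentially wasteful, and that the characterization by $\kappa$ fails for $1/4<\gamma\le1/2$.

## 2 Adjustment Set Selection as a Bandit Problem

**Problem Setting.** Let $\mathcal G$ be a known DAG, some of whose vertices are unobservable. The treatment $X\in\{0,1\}$ is an ancestor of $Y\in[-1,1]$, and the other vertices are real vectors of any dimension. The target is the average treatment effect $\tau$.

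Let $\mathcal C$ be the set of vertices other than $X$ on directed paths from $X$ to $Y$. Let $O$ be the set of observable vertices, other than $X$, that are not descendants of $\mathcal C$. (Every vertex is its own ancestor and descendant.) A set $A\subseteq O$ is *valid* if it satisfies the adjustment criterion. We assume that there are $K\ge1$ valid sets.

For a valid $A$, put $e_x=p(X=x\mid A)$ and $\mu_x=\mathbb E[Y\mid X=x,A]$. The augmented inverse probability weighted estimator has uncentered influence function and asymptotic variance

$$\psi(e,\mu)=\sum_{x=0}^1(2x-1)\Big(\frac{I_x(X)}{e_x}(Y-\mu_x)+\mu_x\Big),\qquad \sigma_A^2=\mathbb E[\psi(e,\mu)^2]-\tau^2,$$

where $I_x$ is the indicator of $x$. A valid set is *uniformly optimal* if it minimizes $\sigma_A^2$ under every distribution Markov to $\mathcal G$ that satisfies the overlap condition below.

**Assumptions on Nuisance Estimators.** Fix $\gamma\in(0,1/2]$, $\rho\in(0,1/4]$ and $L\ge4$. A *regular model* is a family of distributions Markov to $\mathcal G$, together with a learner for each valid $A$. The learner maps $n$ observations of $(A,X,Y)$ to functions $\hat e_x\in[\rho,1-\rho]$, with $\hat e_0+\hat e_1=1$, and $\hat\mu_x\in[-1,1]$. For each distribution in the family, we require overlap, $e_x\in[\rho,1-\rho]$. We also require that for all $n$ and $\alpha$, with probability at least $1-\alpha$,

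$$\|\hat e_1-e_1\|^2\le L\,\frac{\log(2/\alpha)}n,\qquad \max_x\|\hat\mu_x-\mu_x\|^2\le L\Big(\frac{\log(2/\alpha)}n\Big)^{2\gamma}.\tag{1}$$

Norms are in $L_2(p)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\gamma,\rho,L$.

We separate the two rates because the plug-in variance has a first-order error in $\hat e$ (see [6] for a targeted variance estimator). For instance, let $A=\emptyset$, $e_1=1/3$, and let $Y$ be an independent fair sign. Then $\mathbb E\psi(\hat e,0)^2=e_1/\hat e_1^2+e_0/\hat e_0^2$ has a nonzero derivative at $\hat e=e$. We therefore do not use the second-order bound stated in [10, Theorem 1].

**Experimental Protocol.** A *menu* is a collection of *panels* $S\subseteq O$ with prices $w_S>0$. In each round the investigator picks a panel, pays its price, and observes $(S,X,Y)$ on a fresh unit. The *standard menu* consists of the valid sets at unit price. It gives the protocol of [10], with total price equal to the number of samples. Prices apply to exploration only, and formulas are ranked by $\sigma_A^2$.

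An algorithm is $(\epsilon,\delta)$-PAC for a model if, under each of its distributions, with probability at least $1-\delta$ it returns a valid $\hat A$ with $\sigma^2_{\hat A}\le\min_A\sigma_A^2+\epsilon$. The minimax price is

$$T^*=\sup_{\text{regular models}}\ \inf_{(\epsilon,\delta)\text{-PAC algorithms}}\ \sup_{p\text{ in the model}}\mathbb E_p[\text{total price}].$$

Lower bounds on $T^*$ thus apply even to algorithms that know the model.

**Reduced Graph.** As in the forbidden projection of [20], we merge the mediators into the outcome. Delete the descendants of $\mathcal C$, and add a childless vertex $Y$ with parents $\mathrm{pa}(\mathcal C)\setminus(\mathcal C\cup\{X\})$. Call the result $\mathcal H$. Then $A\subseteq O$ is valid exactly when it d-separates $X$ from $Y$ in $\mathcal H$ (Appendix A).

From now on, walks and separations refer to $\mathcal H$, and its vertices outside $O\cup\{X,Y\}$ are called *hidden*. A walk may repeat vertices. An interior position is a *collider* if both adjacent edges point into it.

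## 3 Lower Bounds from Maximal Blankets

This section identifies the sets of covariates that every algorithm must observe jointly. Complete proofs are in the appendix.

### 3.1 Blankets

**Definition 1.** *A valid set $A$ is a blanket if every $a\in A$ is joined to $Y$ by a walk whose colliders lie in $A$ and whose other interior vertices are hidden. We write $J$ for the number of blankets, $\mathcal M$ for the family of inclusion-maximal blankets, and $\kappa=|\mathcal M|$.*

**Lemma 1.** *For every valid $A$ there is a blanket $\Gamma(A)$ that contains all blankets contained in $A$ and satisfies $\sigma^2_{\Gamma(A)}\le\sigma_A^2$ under every distribution. In particular, a valid set contains at most one maximal blanket.*

Hence $1\le\kappa\le J\le K$. The set $\Gamma(A)$ is the neighborhood of $Y$ used by Smucler et al. [16], computed among the ancestors of $\{X,Y\}\cup A$. Collider paths also underlie the construction of Runge [13].

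**Lemma 2.** *For every nonempty blanket $A$, one can choose mechanisms for the vertices other than $X$ and $Y$, none depending on $X$, and a variable $u$ uniform on $[-1,1]$, such that:*

1. *$u$ is a function of $A$, and also a function of the parents of $Y$;*
2. *$u$ is independent of every $S\subseteq O$ that does not contain $A$.*

We call $u$ a *key* for $A$. Its construction adapts the parity arguments used in completeness proofs for identification [15] and value of information [19].

### 3.2 The Lower Bound

We assume that each maximal blanket lies in some panel, and define the fractional covering number

$$\kappa_w=\min\Big\{\sum_Sw_Sz_S:\ z\ge0,\ \sum_{S\supseteq A}z_S\ge1\text{ for all }A\in\mathcal M\Big\}.\tag{2}$$

Similar programs appear for bandits with side observations [2]. By Lemma 1, $\kappa_w=\kappa$ for the standard menu.

**Theorem 1.** *Suppose that $\mathcal G$ has no uniformly optimal set, as is the case whenever $\kappa\ge2$. For every menu, $\gamma\in(0,1/2]$, $\epsilon\le1/144$ and $\delta\le1/16$,*

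$$T^*\ \ge\ \tfrac1{20}\,\kappa_w\,\epsilon^{-1/(2\gamma)}\log(1/\delta).$$

Thus, in the worst case, overlapping panels cannot be pieced together to evaluate a maximal blanket, whatever independences the graph implies. The exponent of $\epsilon$ agrees with the squared-error barrier known for a single quadratic functional [1]. The theorem shows that this amount is paid for every maximal blanket, in every such graph.

*Proof Outline.* We give each maximal blanket many independent keys. We then choose a base distribution under which it is a mistake to return a superset of a given $A\in\mathcal M$. Making $Y$ depend on one key of $A$, with coefficient of order $\sqrt\epsilon$, turns the supersets of $A$ into the only correct answers. Panels that do not contain $A$ have exactly the same distribution as before. Panels that do contain $A$ must search among its keys, and we make this search as slow as (1) permits. After rescaling, the expected numbers of pulls form a fractional cover. □

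### 3.3 The Number of Maximal Blankets

Define an undirected graph $\mathcal B$ on $O\cup\{X,Y\}$ as follows. Two vertices are adjacent if they are joined by a collider-free walk with hidden interior that points into each endpoint other than $X$. In the latent projection of $\mathcal H$, these are the bidirected edges and the edges out of $X$.

**Proposition 1.** *$\kappa$ is at most the number of inclusion-minimal vertex sets separating $X$ from $Y$ in $\mathcal B$.*

In particular, $\kappa=1$ if $X$ and $Y$ are disconnected in $\mathcal B$, and $\kappa\le\max\{1,|O|\}$ if $\mathcal B$ is a forest. A graph on $n$ vertices has $O(1.6181^n)$ minimal separators [3], so always $\kappa\lesssim1.6181^{|O|}$. By comparison, $K$ can equal $2^{|O|}$.

## 4 The Blanket Covering Algorithm

The effect $\tau$ is common to all formulas, so it suffices to compare second moments of $\psi$. By Lemma 1, it suffices to do so among blankets.

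**Algorithm 1** Blanket Cover

> **Input** a sample size $n$ and a solution $z$ of (2).
>
> 1. Observe each panel $S$ an independent Poisson$(4nz_S)$ number of times.
> 2. For each blanket $A$, take the first $2n$ observations whose panels contain $A$. If there are too few, return any valid set.
> 3. Fit $(\hat e,\hat\mu)$ on $n$ of them, and let $\hat s_A$ be the average of $\psi(\hat e,\hat\mu)^2$ on the other $n$.
>
> **Return** a blanket minimizing $\hat s_A$.

**Theorem 2.** *Let $\gamma\in(0,1/2]$ and $\epsilon,\delta\le1/2$. For a suitable $n$, Algorithm 1 is $(\epsilon,\delta)$-PAC for every regular model, and its expected price is*

$$O\Big(\kappa_w\big[\epsilon^{-1/(2\gamma)}\log(1/\delta)+\epsilon^{-2}\log(J/\delta)\big]\Big).$$

Combining the two theorems gives our main result.

**Corollary 1.** *Let $\gamma\le1/4$, $\epsilon\le1/144$ and $\delta\le\min\{1/16,1/J\}$. If $\mathcal G$ has a uniformly optimal set, then $T^*=0$. Otherwise, for every menu,*

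$$T^*\asymp\kappa_w\,\epsilon^{-1/(2\gamma)}\log(1/\delta).$$

At the rate $n^{-1/4}$ and with the standard menu, the optimal sample complexity is therefore of order $\kappa\,\epsilon^{-2}\log(1/\delta)$. The factor $K$ in the worst-case bound of [10] can be replaced by $\kappa$, and by nothing of smaller order. For $1/J<\delta\le1/16$, our bounds differ by a factor of at most $O(\log J)$.

## 5 Examples

Let $F$ be a simple graph on $\{1,\dots,m\}$. We build a DAG $\mathcal G_F$ with observable covariates $D_1,Q_1,\dots,D_m,Q_m$ and edges

$$X\to Y,\qquad X\leftrightarrow D_i\to Q_i\leftrightarrow Y\ \text{ for all }i,\qquad D_j\leftrightarrow Q_i\ \text{ for all adjacent }i,j.$$

Each $\leftrightarrow$ stands for a separate hidden common parent. One further hidden vertex $V_0$ is a parent of all the $Q_i$.

**Proposition 2.** *The blankets of $\mathcal G_F$ are the sets $\{D_i,Q_i:i\in I\}$ with $I$ independent in $F$. Hence $\kappa$ is the number of maximal independent sets of $F$. No set is uniformly optimal.*

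**An Exponential Gain from the Graph.** If $F$ has no edges, then $K=3^m$, $J=2^m$ and $\kappa=1$. The algorithms of [10] take at least $3^m$ samples. For $\gamma=1/4$, Algorithm 1 takes $O(\epsilon^{-2}(m+\log(1/\delta)))$.

**An Exponential Loss from the Protocol.** If $F$ consists of $m/3$ disjoint triangles, then $\kappa=3^{m/3}$. For $\gamma=1/4$, the standard menu requires $\Omega(3^{m/3}\epsilon^{-2}\log(1/\delta))$ samples. Now add the panel $O$, which is not a valid set, at price $2m$. The total price falls to $O(m\epsilon^{-2}(m+\log(1/\delta)))$.

**Faster Learning Rates.** Let $\mathcal G_m$ be $\mathcal G_F$ for the complete graph on $m\ge2$ vertices, and let $\mathcal G_m^+$ have the extra edge $V_0\to Y$. These DAGs have the same latent projection, the same valid sets and the same blankets, with $\kappa=m$.

**Theorem 3.** *Let $\gamma\in(1/4,1/2]$, $\epsilon\le1/144$ and $\delta\le\min\{1/16,1/m\}$. For the standard menu,*

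$$T^*(\mathcal G_m)\asymp\big(m\,\epsilon^{-1/(2\gamma)}+\epsilon^{-2}\big)\log(1/\delta),\qquad T^*(\mathcal G_m^+)\asymp m\,\epsilon^{-2}\log(1/\delta).$$

For $m\ge1/\epsilon$, the first graph attains the bound of Theorem 1 and the second attains that of Theorem 2. So the threshold $\gamma=1/4$ in Corollary 1 is exact.

*Proof Outline.* In $\mathcal G_m$ the arms learn about $Y$, and about $X$, through independent hidden variables. The variances that they explain therefore have a bounded sum, and an arm that explains little can be evaluated with few samples. In $\mathcal G_m^+$ all arms can be informative at once, so an ordinary $m$-armed bandit can be embedded. □

## 6 Discussion

Graphical criteria tell the investigator whether data are needed to choose an adjustment set. Under our assumptions, when outcome regressions are learned at rate $n^{-1/4}$ or slower, the maximal blankets tell her which covariates to measure together and how many samples to take.

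Our bounds are minimax rather than gap-dependent, and the hard instances use high-dimensional covariates. Algorithm 1 enumerates blankets and need not run in polynomial time. We do not treat front-door formulas or the objective $c_k\sigma_k^2$ with unequal costs. For $\gamma>1/4$ we have shown that both general bounds are attained, but we have not determined the complexity of every graph. By Theorem 3, doing so requires more information than the latent projection.

## References

[1] S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

[2] S. Buccapatnam, A. Eryilmaz, and N. B. Shroff. Stochastic bandits with side observations on networks. In *SIGMETRICS*, 2014.

[3] F. V. Fomin and Y. Villanger. Treewidth computation and extremal combinatorics. *Combinatorica*, 32, 2012.

[4] L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *JRSS B*, 84, 2022.

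[5] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[6] Y. Ji, M. van der Laan, and A. Hubbard. Targeted learning estimation of sampling variance for improved inference. arXiv:2505.10624, 2025.

[7] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[8] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[9] S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? In *NeurIPS*, 2018.

[10] A. Malek and S. Chiappa. Asymptotically best causal effect identification with multi-armed bandits. In *NeurIPS*, 2021. We refer to the submitted version.

[11] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

[12] A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*, 21, 2020.

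[13] J. Runge. Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. In *NeurIPS*, 2021.

[14] R. D. Shachter. Bayes-ball: The rational pastime. In *UAI*, 1998.

[15] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

[16] E. Smucler, F. Sapienza, and A. Rotnitzky. Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika*, 109, 2022.

[17] Uniformly optimal nonparametric adjustment: A complete graphical characterization. arXiv:2612.33308, 2026.

[18] B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs. *Artificial Intelligence*, 270, 2019.

[19] C. van Merwijk, R. Carey, and T. Everitt. A complete criterion for value of information in soluble influence diagrams. In *AAAI*, 2022.

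[20] J. Witte, L. Henckel, M. H. Maathuis, and V. Didelez. On efficient adjustment in causal graphs. *JMLR*, 21, 2020.

## Appendix A: Graphical Results

We use two standard descriptions of d-connection between vertices $a,b\notin C$ given $C$.

- There is a path from $a$ to $b$ avoiding $C$ in the moral graph of the ancestors of $\{a,b\}\cup C$ [8].
- There is a *$C$-open walk* from $a$ to $b$: its colliders are in $C$, and its other interior vertices are not [14].

An open walk stays among the ancestors of $\{a,b\}\cup C$. It can be shortened so that $a$ and $b$ occur only at its ends.

**The reduced graph.** A set $A\subseteq O$ is valid exactly when it d-separates $X$ from $Y$ after the edges from $X$ into $\mathcal C$ are removed [18]. In the corresponding moral graph, $\mathcal C$ is connected, is disjoint from $A$, and has neighborhood $\mathrm{pa}_{\mathcal H}(Y)$. So in both that graph and the corresponding moral graph of $\mathcal H$, separation means that $A$ meets every path from $X$ to $\mathrm{pa}_{\mathcal H}(Y)$.

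Given the other vertices of $\mathcal H$, the law of $Y$ depends only on $X$ and $\mathrm{pa}_{\mathcal H}(Y)$. Every such conditional law occurs in $\mathcal G$, because the mediators can copy their parents. We may therefore work in $\mathcal H$ with the edge $X\to Y$ added. The comparison theorem of [12] then says that, for valid $A$ and $B$,

$$X\perp B\setminus A\mid A\quad\text{and}\quad Y\perp A\setminus B\mid B\cup\{X\}\quad\Longrightarrow\quad\sigma_B^2\le\sigma_A^2.\tag{3}$$

**Proof of Lemma 1.** Let $U_A$ be the set of ancestors of $\{X,Y\}\cup A$, let $M$ be its moral graph, and put $C=(O\cap U_A)\cup\{X\}$. For $v\in C$, the following are equivalent, since both say that $v$ and $Y$ are d-connected given $C\setminus\{v\}$:

(a) $M$ has a path from $Y$ to $v$ with hidden interior;

(b) there is a walk from $Y$ to $v$ whose colliders are in $C$ and whose other interior vertices are hidden.

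Let $\Gamma=\Gamma(A)$ be the set of such $v$. Since $A$ separates $X$ from $Y$ in $M$, we have $X\notin\Gamma$. Every path in $M$ from $Y$ to $C$ first enters $C$ in $\Gamma$. Hence $\Gamma$ is valid and $Y\perp A\setminus\Gamma\mid\Gamma\cup\{X\}$.

A path in $M$ from $X$ to $\Gamma\setminus A$ that avoids $A$ would extend to $Y$ by (a), contradicting the validity of $A$. Hence $X\perp\Gamma\setminus A\mid A$, and (3) gives $\sigma_\Gamma^2\le\sigma_A^2$.

Each collider of a walk in (b) itself satisfies (b), so $\Gamma$ is a blanket. Each member of a blanket contained in $A$ also satisfies (b). Finally, a maximal blanket contained in $A$ lies in $\Gamma$, and so equals $\Gamma$. □

**Passing a value along a walk.** Take a walk from $Y$ to $a\in O$ whose interior avoids $X$, $Y$ and $a$. Its colliders $c_1,\dots,c_r$ cut it into collider-free segments, numbered $0,\dots,r$. Each segment has a source position from which its edges point outward. The source is neither a collider nor $Y$.

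Let the source of segment $i$ draw an independent uniform $\omega_i\in\mathbb R/\mathbb Z$. Every other position of that segment, except colliders and $Y$, copies $\omega_i$ from its parent on the walk. The collider $c_i$ stores only $\omega_{i-1}-\omega_i$, which it computes from its parents on the walk. A vertex uses a separate coordinate for each position that it occupies.

A parent of $Y$ now stores $\omega_0$, and $a$ stores $\omega_r$. The values at the colliders are jointly independent of $\omega_0$. Together with $\omega_r$, they sum to $\omega_0$.

**Proof of Lemma 2.** For each $a\in A$, stop the walk of Definition 1 at its first visit to $a$. Run an independent copy of the construction on it, with value $\omega_0^a$. Let $u$ be $\sum_a\omega_0^a\bmod1$, rescaled to $[-1,1]$.

The first claim holds because all colliders lie in $A$. For the second, choose $a\in A\setminus S$. In copy $a$, the set $S$ sees only values at colliders, since the other interior vertices are hidden. Thus $\omega_0^a$ is uniform and independent of $S$ and the other copies jointly. Hence $u$ is independent of $S$. □

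**Proof of Proposition 1.** Let $U\ni X,Y$ be closed under taking ancestors. An $(O\cap U)$-open walk with $X$ and $Y$ only at its ends stays in $U$, so its interior non-colliders are hidden. Cutting it at its colliders gives a walk in $\mathcal B$ with interior in $O\cap U$. Conversely, such a path in $\mathcal B$ gives an open walk. So $O\cap U$ is valid exactly when $O\setminus U$ separates $X$ from $Y$ in $\mathcal B$.

For $A\in\mathcal M$, the set $O\cap U_A$ contains $A$ and has the same moral graph, so it is valid. Choose a minimal separator inside $O\setminus U_A$. If $A$ and $A'$ receive the same separator, then $O\cap(U_A\cup U_{A'})$ is valid and contains both. Lemma 1 gives $A=A'$. □

## Appendix B: Proof of Theorem 1

Set

$$\theta=3\sqrt\epsilon\le\tfrac14,\qquad q=\epsilon^{1/(2\gamma)}\le\epsilon,\qquad n=\Big\lfloor\frac{\log(1/(4\delta))}{2q}\Big\rfloor,\qquad N=\lceil16e^{27\epsilon n}\rceil.$$

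**Step 1: a competitor $B$.** We define a blanket $B$, a family $\mathcal M'\subseteq\mathcal M$, a variable $v$, and the mechanism of $X$.

*Case $\kappa\ge2$.* Take distinct $B_1,B_2\in\mathcal M$. Fractional covers of $\mathcal M\setminus\{B_1\}$ and $\mathcal M\setminus\{B_2\}$ add up to a cover of $\mathcal M$. So for some $B\in\{B_1,B_2\}$, covering $\mathcal M'=\mathcal M\setminus\{B\}$ costs at least $\kappa_w/2$. Let $v$ be a key for $B$, and let $X$ be an independent fair coin.

*Case $\kappa=1$.* Put $\mathcal M'=\mathcal M=\{A\}$ and $v=0$. Since $A$ is not uniformly optimal, Lemma 1 gives a blanket $B\subseteq A$ with $\sigma_B^2<\sigma_A^2$ under some distribution. By (3), there is a $B$-open walk from $X$ to some $a\in A\setminus B$, with $X$ and $a$ only at its ends. It avoids the childless vertex $Y$.

Pass a value along this walk as in Appendix A, arranging that $\omega_0$ is uniform and

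$$p(X=1\mid\omega_0)=(1\pm\sqrt\epsilon)/2$$

on the two halves of the circle. If the first edge points into $X$, then $X$ reads $\omega_0$ from its parent. Otherwise $X$ is a fair coin, and the next vertex draws $\omega_0$ from its conditional law given $X$, storing only $\omega_0-\omega_1$ if it is a collider.

In both situations, $B$ sees only differences and has propensity $1/2$. Every superset of $A$ determines $\omega_0$ and has propensity $(1\pm\sqrt\epsilon)/2$. All other propensities lie between these two values.

**Step 2: the distributions.** In fresh coordinates, give each $A\in\mathcal M'$ independent keys $u_{A,1},\dots,u_{A,N}$. Our model consists of distributions $p_0$ and $p_{A,j}$, which differ only in the conditional law of $Y$ on $[-1,1]$:

$$p_0:\ \tfrac12(1+\theta yv)\,dy,\qquad p_{A,j}:\ q\,\mathrm{Dirac}(u_{A,j})+\tfrac12(1-q+\theta yv+2\theta yu_{A,j})\,dy.$$

These are probability laws because $q+3\theta\le1$. Averaging the second over $u_{A,j}$ gives the first. By Lemma 2, a panel that does not contain $A$ therefore yields the same observation law under $p_0$ and $p_{A,j}$.

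**Step 3: the variances.** The outcome is marginally uniform. Under $p_{A,j}$, its mean given its parents is $\sqrt\epsilon\,v+bu_{A,j}$, where $b=2\sqrt\epsilon+q$ and $4\epsilon\le b^2\le9\epsilon$. Since $X$ and $Y$ involve independent coordinates, every valid $C$ satisfies

$$\sigma_C^2=\mathbb E\Big[\frac1{e_0e_1}\Big]\Big(\frac13-\mathbb E\big[\mathbb E[Y\mid C]^2\big]\Big).$$

If $\kappa\ge2$, this equals $\frac43(1-\epsilon\mathbf 1\{C\supseteq B\}-b^2\mathbf 1\{C\supseteq A\})$. If $\kappa=1$, it equals $\frac43(1-b^2)/(1-\epsilon)$ for $C\supseteq A$. For other $C$ it is at least $\frac43$, with equality at $B$. The same formulas hold under $p_0$ with $b=0$.

In both cases, every superset of $A$ is suboptimal by at least $4\epsilon/3$ under $p_0$. Every other valid set is suboptimal by at least $4\epsilon$ under $p_{A,j}$. In particular, no set is uniformly optimal when $\kappa\ge2$.

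**Step 4: the model is regular.** All propensities are the same throughout the model, so the learners output them exactly. The same holds for the regression on a valid set containing no member of $\mathcal M'$.

Any other valid set contains exactly one maximal blanket $A$. Its regression is $bu_{A,j}$ under $p_{A,j}$, and is zero under $p_0$ and under $p_{A',j'}$ for $A'\ne A$. The learner outputs $bu_{A,j}$ if some observation has $Y=u_{A,j}$, and zero otherwise. This equality has probability $q$ under $p_{A,j}$ and probability zero under every other distribution in the model.

With $k$ observations, the learner is thus exact with probability at least $1-e^{-qk}$. Its squared error is almost surely at most $b^2/3\le3\epsilon$. If $e^{-qk}>\alpha$, then $\epsilon=q^{2\gamma}<(\log(1/\alpha)/k)^{2\gamma}$. Hence (1) holds.

**Step 5: change of measure.** Fix a PAC algorithm and $A\in\mathcal M'$. Let $T_A$ count the rounds whose panel contains $A$. Let $E$ be the event that the algorithm stops with $T_A\le n$ and returns a set not containing $A$. By Step 3, $\mathbb P_{A,j}(E)\le\delta$ for every $j$.

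Serve the rounds counted by $T_A$ from one sequence of independent full units $(O,X,Y)$. Serve each remaining panel from its own sequence of observations. Then $E$ depends only on the first $n$ full units and on independent variables whose law is the same under $p_0$ and $p_{A,j}$.

For one full unit, the part of $p_{A,j}$ that is absolutely continuous with respect to $p_0$ has density

$$\Big(1-\frac q{1+\theta Yv}\Big)(1+g\,u_{A,j}),\qquad g=\frac{2\theta Y}{1-q+\theta Yv}.$$

The first factor is at least $1-4q/3\ge e^{-2q}$, and $|g|\le3\theta<1$. We apply the second-moment method for mixtures [5] to

$$\Lambda=\frac1N\sum_{j=1}^N\prod_{i=1}^n\big(1+g^{(i)}u^{(i)}_{A,j}\big).$$

Under $p_0$, the $u^{(i)}_{A,j}$ are independent of each other and of the $g^{(i)}$, with mean zero and variance $1/3$. The $N$ products therefore have mean one and are uncorrelated, and

$$\mathrm{var}(\Lambda)\le(1+3\theta^2)^n/N\le1/16.$$

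Averaging over $j$ gives

$$\delta\ge e^{-2qn}\,\mathbb E_0[\mathbf 1_E\Lambda]\ge e^{-2qn}\big(\mathbb P_0(E)-\tfrac14\big).$$

So $\mathbb P_0(E)\le1/2$. Under $p_0$, the algorithm returns a set not containing $A$ with probability at least $15/16$. Hence $\mathbb P_0(T_A>n)\ge7/16$. Since $\log(1/(4\delta))\ge\frac12\log(1/\delta)$,

$$\mathbb E_0T_A\ge\tfrac7{16}(n+1)\ge\frac{\log(1/\delta)}{10q}.$$

This holds for every $A\in\mathcal M'$ under the same $p_0$. The expected numbers of pulls, divided by $\log(1/\delta)/(10q)$, therefore form a fractional cover of $\mathcal M'$. Such a cover costs at least $\kappa_w/2$, which proves the theorem. □

**Remark.** The point mass is needed only for the factor $\log(1/\delta)$. Take instead $q=0$ and $n=\lceil\epsilon^{-1/(2\gamma)}\rceil$, so that $\log N\le30\epsilon n$. Let the learner output $bu_{A,j}$ for the first $j$ whose sample mean of $Yu_{A,j}$ exceeds $\sqrt\epsilon/3$, and zero if there is none. Its squared error is at most $8\epsilon/3$. By Hoeffding's inequality, it is exact with probability at least $1-Ne^{-k\epsilon/18}$, which is at least $1-\alpha$ once $k\ge800\,n\log(2/\alpha)$. So (1) holds for $L\ge5000$, and Step 5 gives $T^*\ge\kappa_w\epsilon^{-1/(2\gamma)}/5$ with this ordinary thresholding learner.

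## Appendix C: Proof of Theorem 2

Fix a blanket $A$ and condition on its training sample. The difference

$$r=\psi(e,\hat\mu)-\psi(e,\mu)=\sum_x(2x-1)\Big(1-\frac{I_x(X)}{e_x}\Big)(\hat\mu_x-\mu_x)$$

is a function of $(A,X)$ with $\mathbb E[r\mid A]=0$. Since $\mathbb E[\psi(e,\mu)\mid A,X]=\mu_1-\mu_0$, it is orthogonal to $\psi(e,\mu)$. Also, $\psi^2$ is bounded and Lipschitz in $e$ on the allowed range. Thus

$$\mathbb E\psi(\hat e,\hat\mu)^2=\sigma_A^2+\tau^2+\mathbb Er^2+O(\|\hat e_1-e_1\|),\qquad 0\le\mathbb Er^2\lesssim\max_x\|\hat\mu_x-\mu_x\|^2.\tag{4}$$

By Lemma 1, some blanket $A^*$ is optimal among all valid sets. Take $n$ to be a large constant multiple of $\epsilon^{-1/(2\gamma)}\log(1/\delta)+\epsilon^{-2}\log(J/\delta)$. Then each of the following fails with probability at most $\delta/4$.

1. Every blanket receives $2n$ observations. Its count is Poisson with mean at least $4n$, so it falls short with probability at most $e^{-n/2}$.
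2. The propensity term in (4) is at most $\epsilon/5$ in absolute value for every blanket, by (1) and a union bound.
3. $\mathbb Er^2\le\epsilon/5$ for $A^*$, by (1).
4. Every $\hat s_A$ is within $\epsilon/5$ of its conditional mean, by Hoeffding's inequality and a union bound.

On these events, using $\mathbb Er^2\ge0$ for the returned set,

$$\sigma^2_{\hat A}+\tau^2-\tfrac25\epsilon\le\hat s_{\hat A}\le\hat s_{A^*}\le\sigma^2_{A^*}+\tau^2+\tfrac35\epsilon.$$

The expected price is $4n\kappa_w$. □

## Appendix D: Proofs for the Examples

**Proof of Proposition 2.** Suppose that a valid set contains $Q_i$. It must contain $D_i$, to block $X\leftrightarrow D_i\to Q_i\leftrightarrow Y$. It must omit $D_j$ for each neighbor $j$ of $i$, to block $X\leftrightarrow D_j\leftrightarrow Q_i\leftrightarrow Y$.

Conversely, let $A$ satisfy these two conditions. An $A$-open walk from $Y$ can move among colliders $Q_i\in A$ through hidden parents. It is blocked at $D_i$. If it reaches $D_j$ for a neighbor $j$, it can continue only to $Q_j\notin A$, where it stops. So it never reaches $X$, and $A$ is valid.

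This description also shows that $D_i\in A$ is reached exactly when $Q_i\in A$, which gives the stated blankets. The same argument applies with the edge $V_0\to Y$.

If $\kappa\ge2$, no set is uniformly optimal by Theorem 1. If $\kappa=1$, Steps 1–3 of Appendix B apply with $B=\emptyset$ and the walk $X\leftrightarrow D_1$, and give the same conclusion. □

**Proof of Theorem 3.** The blankets are $\emptyset$ and $A_i=\{D_i,Q_i\}$, and $A_i$ is the only valid set containing $Q_i$. Theorem 2 gives the upper bound for $\mathcal G_m^+$. Theorem 1 gives the first term of the lower bound for $\mathcal G_m$.

*The remaining lower bounds.* Let $X$ be an independent fair coin, let the $D_i$ be constant, and let $Y$ and the $Q_i$ be fair signs with $\mathbb E[YQ_i]=a_i$.

In $\mathcal G_m$, every $a$ with $\sum|a_i|\le1$ is attainable: $Q_i$ copies the hidden parent that it shares with $Y$, and $Y$ has conditional mean $\sum a_iQ_i$. In $\mathcal G_m^+$, every $a\in[-1,1]^m$ is attainable: $Y=V_0$, and the $Q_i$ are noisy copies of $V_0$.

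We have $\sigma^2_{A_i}=4(1-a_i^2)$, and all other valid sets have variance 4. Only observations of $A_i$ depend on $a_i$. Estimating $a_i$ by a sample mean satisfies (1) with $L=4$.

We use [7, Lemma 1]. If two distributions $p,p'$ have disjoint sets of correct answers, a PAC algorithm satisfies

$$\sum_S\mathbb E_p[\text{pulls of }S]\ \mathrm{KL}(p_S,p'_S)\ge\log\frac1{2.4\,\delta},$$

where $p_S$ is the law of $(S,X,Y)$.

In $\mathcal G_m$, compare the two vectors $a=(\frac14\pm\epsilon,\frac14\mp\epsilon,0,\dots,0)$. The divergences are $O(\epsilon^2)$, so $\Omega(\epsilon^{-2}\log(1/\delta))$ samples are needed. In $\mathcal G_m^+$, compare $a=(\frac12+\epsilon,\frac12,\dots,\frac12)$ with the vector obtained by raising $a_i$ to $\frac12+2\epsilon$. This forces $\Omega(\epsilon^{-2}\log(1/\delta))$ pulls of each $A_i$ with $i\ge2$.

*The upper bound for $\mathcal G_m$.* Let $\eta_i=(e_1,\mu_0,\mu_1)$ be the nuisance function of $A_i$. Let $\bar\eta=(\bar e_1,\bar\mu_0,\bar\mu_1)$ be that of $\emptyset$. Both sets are valid, so $\mathbb E\eta_i=\bar\eta$. Put $d_i=\mathbb E|\eta_i-\bar\eta|^2$.

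Write $Y_x$ for the potential outcome, and $V_i$ for the hidden parent shared by $Q_i$ and $Y$. Then $\mu_x=\mathbb E[\mathbb E[Y_x\mid V_i]\mid A_i]$. The $V_i$ are independent, so Bessel's inequality gives $\sum_i\mathrm{var}(\mathbb E[Y_x\mid V_i])\le1$. The same argument applies to $X$ and its parents. Hence

$$\sum_id_i\le3.\tag{5}$$

Fix $i$, and define

$$\nu=\mu-\bar\mu,\qquad s_x=\mathbb E[(Y_x-\bar\mu_x)^2\mid A_i],\qquad \beta_e(a,b)=\sum_x\frac{a_xb_x}{e_x}-(a_1-a_0)(b_1-b_0).$$

Then $\sigma^2_{A_i}=\sum_x\mathbb E[s_x/e_x]-\mathbb E\beta_e(\nu,\nu)$ and $\sigma^2_\emptyset=\sum_x\mathbb E[s_x]/\bar e_x$. The validity of both sets gives

$$\mathbb E[e_xs_x]=\mathbb E[I_x(X)(Y_x-\bar\mu_x)^2]=\bar e_x\mathbb E[s_x].$$

Expanding the square below therefore shows that

$$\sigma^2_{A_i}-\sigma^2_\emptyset=\sum_x\mathbb E\Big[e_xs_x\Big(\frac1{e_x}-\frac1{\bar e_x}\Big)^2\Big]-\mathbb E\beta_e(\nu,\nu).\tag{6}$$

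Let $\ell=\log(m/\delta)$, $n\ge\ell$ and $t=\ell/n$. On $n$ observations of $A_i$, fit $\hat\eta$. On the same observations, estimate $\bar\eta$ by the treatment frequency and the two group means, clipped to the allowed ranges, and call the result $\tilde\eta$. (An empty group has mean zero.) Put $\hat\nu=\hat\mu-\tilde\mu$ and $R_x=I_x(X)(Y-\hat\mu_x)/\hat e_x$. On $n$ fresh observations, compute the average $\hat d_i$ of $|\hat\eta-\tilde\eta|^2$ and the average $\hat G_i$ of

$$G=\sum_xI_x(X)(Y-\tilde\mu_x)^2\Big(\frac1{\hat e_x}-\frac1{\tilde e_x}\Big)^2-\beta_{\hat e}(\hat\nu,\hat\nu+2R).$$

We claim that, with probability at least $1-\delta/(2m)$,

$$|\hat G_i-(\sigma^2_{A_i}-\sigma^2_\emptyset)|\lesssim\sqrt{td_i}+t^{2\gamma},\qquad \hat d_i+t^{2\gamma}\asymp d_i+t^{2\gamma}.\tag{7}$$

To prove this, put $h=|\hat e_1-e_1|+|\tilde\eta-\bar\eta|$ and $f=|\eta_i-\bar\eta|+|\hat\mu-\mu|$. By (1), overlap and Hoeffding's inequality, with probability at least $1-\delta/(4m)$ we have $\|h\|^2\lesssim t$ and $\|\hat\mu-\mu\|^2\lesssim t^{2\gamma}$. Condition on such a training sample.

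Note that $\mathbb E[R_x\mid A_i]=(e_x/\hat e_x)(\mu_x-\hat\mu_x)$. If $(\hat e,\tilde\eta)$ is replaced by $(e,\bar\eta)$, the mean of $G$ becomes (6) plus $\mathbb E\beta_e(\hat\mu-\mu,\hat\mu-\mu)=O(t^{2\gamma})$.

Each term of $\mathbb E[G\mid A_i]$ is a bounded coefficient times two bounded factors of size $O(f+h)$. The replacement changes the coefficient and each factor by $O(h)$, so it changes $\mathbb E[G\mid A_i]$ by $O(h(f+h))$. By Cauchy–Schwarz and $t\le t^{2\gamma}$, the total bias is $O(\sqrt{td_i}+t^{2\gamma})$.

Next, $|G|\lesssim|\hat\eta-\tilde\eta|$, and $d'=\mathbb E|\hat\eta-\tilde\eta|^2$ satisfies $d'+t^{2\gamma}\asymp d_i+t^{2\gamma}$. With probability at least $1-\delta/(4m)$, Bernstein's inequality bounds the sampling errors of both $\hat G_i$ and $\hat d_i$ by $O(\sqrt{td'}+t)$. This proves (7).

The algorithm runs this procedure twice for each $i$. The first run uses $n=\lceil\ell\epsilon^{-1/(2\gamma)}\rceil$ and yields $\hat d_i+\epsilon\asymp d_i+\epsilon$. The second uses a large constant multiple of

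$$\ell\big(\epsilon^{-1/(2\gamma)}+(\hat d_i+\epsilon)\epsilon^{-2}\big)$$

fresh observations. By (7) and a union bound, with probability at least $1-\delta$ all differences $\sigma^2_{A_i}-\sigma^2_\emptyset$ are then estimated within $\epsilon/2$. Assign the value zero to $\emptyset$ and return the blanket with the smallest value. It is $\epsilon$-optimal by Lemma 1.

On the same event, (5) and $1/\epsilon\le\epsilon^{-1/(2\gamma)}$ bound the total number of samples by $O(\ell(m\epsilon^{-1/(2\gamma)}+\epsilon^{-2}))$. The algorithm stops with an arbitrary answer if it would exceed this bound, so the bound holds always. Finally, $\ell\le2\log(1/\delta)$ because $\delta\le1/m$. □
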